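# Age–Mobility Curves in Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that track a source by gossiping and that move by exchanging positions at random. Links may be one-way and may have unequal rates, and each node has a bounded total sending rate. We fix the network, multiply all exchange rates by a mobility rate $\mu$, and ask how the average version age $\bar v(\mu)$ can depend on $\mu$. When the source updates all positions equally, we show in normalized units that $\bar v\le n$ and that $\frac{\mu}{\mu'}\bar v(\mu)\le \bar v(\mu')\le 82\sqrt{n\bar v(\mu)}$ for $\mu<\mu'$. We then construct networks that realize every profile of nonnegative scaling exponents allowed by these inequalities. We give a corresponding characterization for unequal source rates. In particular, mobility can raise a logarithmic average age to order $\sqrt{n\log n}$, and with a uniform source it can raise it no further. An increase of the mobility rate by a factor $1+o(1)$ can multiply the age by $n^{1/2-o(1)}$. Every allowed profile with exponents at most $1/4$ also occurs with symmetric gossip rates.

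## I. Introduction

Fleets of vehicles and drones often share time-sensitive data by passing it from one device to the next. An operator who cannot add transmission capacity may still be able to make the devices move faster. It is therefore useful to know what a change of speed can do to the freshness of their data.

Freshness is commonly measured by the age of information [1]. We use the version age [2], which counts the source updates that a node has not yet seen. For static networks, [2] derives a recursion over sets of nodes and obtains logarithmic age for the fully connected network. [3] treats rings and clustered networks. [4] expresses the age through first passage percolation and determines its order on bounded-degree graphs.

Srivastava and Ulukus [5] introduce the model studied here, in which nodes exchange positions at the times of Poisson processes. They extend the recursion of [2] and bound the age in two families of networks. In their three-node examples, mobility harms some positions, but the average age falls steadily as the exchange rate grows. Later works study contact mobility [6], a drone that serves cells [7], and switching between topologies [8]. To our knowledge, these works do not compare two exchange rates on an arbitrary network.

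The spread of a single update in this model is known as Richardson's model with stirring. [9] shows that on a regular tree, fast stirring can carry the infection away from its origin permanently. This is the closest precedent for our constructions. A question similar in spirit arises in ecology, where population size can have several local maxima as a function of the dispersal rate [10].

In this work, we determine all the ways in which the scaling exponent of the average age can depend on the mobility rate. We allow one-way links and unequal gossip and exchange rates, as in the general model of [5]. Let $\beta:\mathbb R\to[0,\infty)$. We prove that some sequence of networks with a uniform source has $\bar v(n^\alpha)=n^{\beta(\alpha)+o(1)}$ for every $\alpha$ if and only if

$$\beta(\alpha)-(\alpha'-\alpha)\ \le\ \beta(\alpha')\ \le\ \frac{1+\beta(\alpha)}{2}\qquad\text{for all }\alpha\le\alpha'. \tag{1}$$

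For arbitrary source rates, the right side becomes $1+\beta(\alpha)$. Thus, the age falls at most in inverse proportion to the mobility rate, but it can jump upward any number of times, subject to an exact ceiling.

Section IV proves the constraints, and Sections V and VI construct the networks. Section VII shows that the ceiling for a uniform source is attained up to a constant factor. Section VIII realizes all allowed profiles with $\beta\le 1/4$ using symmetric gossip rates.

## II. System Model

There are $n\ge2$ positions, each holding one node. The source generates versions at rate $\lambda_e$ and updates position $j$ at rate $\lambda_{0j}$, where $\sum_j\lambda_{0j}=\lambda$. The source is *uniform* if $\lambda_{0j}=\lambda/n$ for all $j$. Position $i$ sends its version to position $j$ at rate $\lambda_{ij}$, and the receiver keeps the newer of the two versions. We impose the sending budget $\sum_j\lambda_{ij}\le\lambda$.

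The nodes at positions $i$ and $j$ exchange places at rate $\lambda^m_{ij}=\mu m_{ij}$. The pattern $m_{ij}=m_{ji}\ge0$ is part of the network, and $\mu\ge0$ is the *mobility rate*. A position $i$ is *immobile* if $m_{ij}=0$ for all $j$. All events are driven by independent Poisson clocks.

We measure time in units of $1/\lambda$ and age in units of $\lambda_e/\lambda$, so that $\lambda=\lambda_e=1$. Let $X_j(t)$ be the version age at position $j$, with $X_j(0)=0$. For a nonempty set $S$, let

$$v_S(\mu)=\lim_{t\to\infty}\mathbb E\Big[\min_{j\in S}X_j(t)\Big],\qquad \bar v(\mu)=\frac1n\sum_i v_i(\mu),$$

where $v_i=v_{\{i\}}$. Exchanges only permute the nodes, so $\bar v$ is also the average age over nodes. We write $\lambda_0(S)=\sum_{j\in S}\lambda_{0j}$ and $\lambda_i(S)=\sum_{j\in S}\lambda_{ij}$. All constants in $O(\cdot)$ are absolute.

## III. Backward Characterization of the Network

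In this section, we express the age as a hitting time by reading the clocks backward, as is done for static networks in [4].

We represent a gossip link from $i$ to $j$ by an *arrow* $j\Rightarrow i$ of rate $\lambda_{ij}$. The budget then says that the arrows into any position have total rate at most $1$. Starting from $S_0=S$, we evolve a set $S_t$ of *occupied* positions by two rules.

- When an arrow $j\Rightarrow i$ rings and $j$ is occupied, $i$ becomes occupied.
- When the exchange clock of $\{i,j\}$ rings, the occupation states of $i$ and $j$ are swapped.

Let $\tau$ be the first time that a source clock rings at an occupied position. The process $S_t$ continues after $\tau$.

When the clocks are read backward from time $t$, the occupied positions are those whose information reaches $S$ by time $t$. Hence, $\min_{j\in S}X_j(t)$ is the number of versions generated in the last $\min(\tau,t)$ time units, and

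$$v_S=\mathbb E_S[\tau]. \tag{2}$$

For a function $g$ on sets, define

$$q(S)=\lambda_0(S)+\sum_{i\notin S}\lambda_i(S),\qquad (\mathcal Mg)(S)=\sum_{i\in S,\,j\notin S}m_{ij}\big(g(S)-g(S\cup\{j\}\setminus\{i\})\big).$$

When the ages are finite, a first-step analysis of (2) gives the recursion of [5],

$$q(S)v_S+\mu(\mathcal Mv)(S)=1+\sum_{i\notin S}\lambda_i(S)v_{S\cup\{i\}}. \tag{3}$$

We use the following consequences of the two rules. Enlarging $S_0$ or adding arrow rings can only enlarge $S_t$. An occupied immobile position stays occupied. A *token* that starts at an occupied position and follows the exchanges always lies in $S_t$. If $\sigma_j$ is the first time that $j$ is occupied, then monotonicity and the strong Markov property give

$$v_i\le \mathbb E_i[\sigma_j]+v_j,\qquad \mathbb E_i[\sigma_k]\le\mathbb E_i[\sigma_j]+\mathbb E_j[\sigma_k]. \tag{4}$$

Finally, the probabilities $u_i(t)=\mathbb P(i\in S_t)$ satisfy

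$$u_i'\le\sum_j\lambda_{ij}u_j+\mu\sum_jm_{ij}(u_j-u_i). \tag{5}$$

## IV. Constraints on the Age–Mobility Curve

In this section, we derive bounds that hold in every network.

We start with a standard first-moment bound. Let $S_0$ be a uniformly random singleton. The linear system on the right of (5) has nonnegative off-diagonal coefficients and row sums at most $1$, so $u_i(t)\le e^t/n$. Therefore, $\mathbb P(\tau\le t)\le e^t/n$, and integration over $[0,\ln n]$ gives $\bar v\ge\ln n-1$. With a uniform source, $\lambda_0(S_t)\ge1/n$ at all times, so $\bar v\le n$.

Next, let $0<\mu<\mu'$. Multiplying every rate in the backward process by $\mu'/\mu$ divides $\tau$ by this factor. Thinning the source and gossip clocks back to their original rates can only increase $\tau$. Hence, $\bar v(\mu')\ge(\mu/\mu')\bar v(\mu)$.

The main task is to bound the age at the faster rate from above. Fix $0\le\mu<\mu'$ with $D=\bar v(\mu)<\infty$. For $h>0$, define

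$$\mathcal G=\{S:v_S(\mu)\le h\},\qquad \phi(S)=\min(v_S(\mu),h).$$

We show that the process at rate $\mu'$ cannot spend much time in $\mathcal G$ without growing.

If $S\in\mathcal G$, then $\phi$ equals $v(\mu)$ at $S$ and is at most $v(\mu)$ elsewhere. Thus, $\mathcal M\phi\ge\mathcal Mv(\mu)$ at $S$, and (3) gives $q\phi+\mu\mathcal M\phi\ge1$ there. If $S\notin\mathcal G$, then $\phi$ attains its maximum at $S$, so $(\mathcal M\phi)(S)\ge0$.

Now let $g=\frac{\mu}{\mu'}\phi+(1-\frac{\mu}{\mu'})h$. Then, $\phi\le g\le h$ and $\mu'\mathcal Mg=\mu\mathcal M\phi$. Consequently,

$$qg+\mu'\mathcal Mg\ \ge\ q\phi+\mu\mathcal M\phi\ \ge\ \mathbf 1_{\mathcal G}. \tag{6}$$

For the rest of this section, the process runs at rate $\mu'$. Let $\zeta$ be the first time that the set grows or is hit by the source. Until $\zeta$, the process has generator $-\mu'\mathcal M$ and is killed at rate $q$. Dynkin's formula and (6) give

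$$\mathbb E_S\int_0^\zeta\mathbf 1_{\mathcal G}(S_t)\,dt\le g(S)\le h\qquad\text{for every }S. \tag{7}$$

Let $Z=\int_0^\tau\mathbf 1_{\mathcal G}(S_t)\,dt$. The size $|S_t|$ never decreases, and by (7), each size contributes at most $h$ to $\mathbb E_S[Z]$. With a uniform source, the mean time spent before $\tau$ at sizes $K$ or more is at most $n/K$. In that case, $\mathbb E_S[Z]\le(K-1)h+n/K$, and we take $K=\lceil\sqrt{n/h}\rceil$. We obtain $\mathbb E_S[Z]\le B$ for every $S$, where

$$B=2\sqrt{nh}\ \text{ for a uniform source},\qquad B=nh\ \text{ for any source}. \tag{8}$$

Since this bound holds from every state, the Markov property gives $\max_S\mathbb E_S[Z^k]\le kB\max_S\mathbb E_S[Z^{k-1}]$. This is Khas'minskii's argument [11], and it yields

$$\mathbb E_S[Z^k]\le k!\,B^k,\qquad \mathbb E_S[e^{Z/(2B)}]\le2. \tag{9}$$

It remains to control the time spent outside $\mathcal G$. Start from a uniformly random position and place a token there. The exchange rates are symmetric, so the token's position $Y_t$ is uniform at all times. Moreover, $v_{S_t}(\mu)\le v_{Y_t}(\mu)$. Hence,

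$$\mathbb P(S_t\notin\mathcal G)\le\pi(h):=\frac1n\big|\{i:v_i(\mu)>h\}\big|\le\frac Dh.$$

If $\tau>T$, then either $Z\ge T/2$ or at least half of $[0,T]$ is spent outside $\mathcal G$. By Markov's inequality,

$$\mathbb P(\tau>T)\le\mathbb P(Z\ge T/2)+2\pi(h). \tag{10}$$

For a uniform source, write $T=z\sqrt{nD}$ and choose $h=Dz^{4/3}/18$. The fourth moment in (9) gives

$$\mathbb P(\tau>T)\le\frac{6144\,n^2h^2}{T^4}+\frac{2D}{h}\le55z^{-4/3}.$$

Therefore, $\mathbb E[\tau]\le\sqrt{nD}\,\big(27+\int_{27}^\infty55z^{-4/3}dz\big)=82\sqrt{nD}$.

For an arbitrary source, choose $h=T/(8n\ln n)$. The exponential moment in (9) gives $\mathbb P(\tau>T)\le2n^{-2}+2\pi(h)$. Since $\int_0^\infty\pi(h)\,dh=D$, integration up to $T_0=n^3D$ yields

$$\mathbb E[\min(\tau,T_0)]\le(2+16\ln n)\,nD.$$

For the remaining tail, apply (9) with $h=nD$. Then, $\mathcal G$ contains every nonempty set and $Z=\tau$. Thus, $\mathbb E[(\tau-T_0)^+]\le\mathbb E[\tau^2]/(4T_0)\le nD/2$. The two parts sum to at most $20nD\ln n$. We have proved the following.

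**Theorem 1.** *In every network, $\bar v(\mu)\ge\ln n-1$, and $\mu\bar v(\mu)$ is nondecreasing on $\mu>0$. For $0\le\mu<\mu'$,*

$$\bar v(\mu')\le20\,n\ln n\cdot\bar v(\mu).$$

*If the source is uniform, then also $\bar v(\mu)\le n$ and*

$$\bar v(\mu')\le82\sqrt{n\,\bar v(\mu)}. \tag{11}$$

Only the logarithmic lower bound uses the sending budget.

## V. A Valve Operated by Mobility

In this section, we build a subnetwork that blocks the backward process for a time $T$ at a chosen mobility rate $\nu>0$. We also bound its delay at lower and higher rates.

A *valve* joins an immobile entrance $s$ to an immobile exit $s'$. It has three parts.

- **Gates.** There are $L$ layers of $w$ gates. An arrow of rate $a$ leads from $s$ to each gate of layer $1$. Each gate has an arrow of rate $a/w$ to each gate of the next layer, or to $s'$ if it lies in layer $L$.
- **Reservoirs.** Each gate has a private reservoir of $R$ positions. It exchanges with each of them at rate $(b/R)(\mu/\nu)$.
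- **Bypass.** Two positions $y,y'$ exchange at rate $\mu/(8T\nu)$. The arrows $s\Rightarrow y$ and $y'\Rightarrow s'$ have rate $1/4$.

We study the valve in isolation, starting from $\{s\}$, and write $\sigma$ for the time at which $s'$ becomes occupied. An occupied gate tries to occupy the next layer before an exchange moves its content into the reservoir. The mobility rate decides which effect prevails.

First, let $\mu=\nu$. Let $u_l$ and $\tilde u_l$ be the occupation probabilities of a gate and of a reservoir position in layer $l$, with $u_0=1$. By (5),

$$u_l'\le au_{l-1}+b(\tilde u_l-u_l),\qquad \tilde u_l'\le(b/R)u_l.$$

Write $U_l=\sup_{t\le T}u_l(t)$. The second inequality gives $\tilde u_l\le(bT/R)U_l$ on $[0,T]$, and the first then gives

$$U_l\le\frac ab\,U_{l-1}+\frac{bT}{R}\,U_l. \tag{12}$$

Given $0<\varepsilon\le1/2$, $0<b\le1/4$ and $0<T\le n/b$, we choose

$$p=\frac\varepsilon8,\quad a=\Big(1-\frac\varepsilon2\Big)b,\quad R=\Big\lceil\frac{4bT}{\varepsilon}\Big\rceil,\quad L=\Big\lceil\frac4\varepsilon\ln(8n)\Big\rceil,\quad w=\Big\lceil\frac{10L}{p^3}\Big\rceil. \tag{13}$$

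Then, (12) gives $U_l\le(1-\varepsilon/4)U_{l-1}$, so $U_L\le1/(8n)$. The probability that a gate occupies $s'$ by time $T$ is at most $aTU_L\le1/8$. The probability of a bypass exchange by time $T$ is also at most $1/8$. Hence, $\mathbb P(\sigma\le T)\le1/4$.

If $bT\le1/4$, the same conclusion holds at $\mu=0$. In that case, the bypass is unusable, and the arrows from the gates to $s'$ have total rate $a\le b$.

Second, let $\mu\le(1-\varepsilon)\nu$. We treat every exchange as if it vacated the gate, as in the contact process comparison of [9]. Put $d=(1-\varepsilon)b$ and $\Delta=\ln(2/p)/d$. Mark all exchange times at each gate, and add independent marks so that each gate is marked at rate exactly $d$. The marks at different gates are independent.

We construct a subset $A_l$ of each layer, together with a time $t_x\le l\Delta$ at which each $x\in A_l$ is occupied. The set $A_1$ consists of the gates whose arrow from $s$ rings by time $\Delta$, and $t_x$ is the first such ring.

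For $x\in A_l$, let $\ell_x$ be the time from $t_x$ to the next mark at $x$, truncated at $\Delta$. A gate of the next layer belongs to $A_{l+1}$ if its arrow from some $x\in A_l$ rings during $(t_x,t_x+\ell_x)$. Its time is the first such ring.

The set $A_l$ and its times do not depend on the marks in layer $l$ or on the arrows leaving that layer. Thus, the $\ell_x$ are conditionally independent truncated exponentials. Since $1+4p\le a/d\le3/2$ and $p\le1/16$,

$$\mathbb E[a\ell_x]\ge(1+4p)(1-p/2)\ge1+3p,\qquad \operatorname{Var}(a\ell_x)\le9/4.$$

Suppose that $|A_l|\ge pw$. By Chebyshev's inequality, except with probability at most $3/(p^3w)$,

$$W_l:=\frac aw\sum_{x\in A_l}\ell_x\ge p(1+2p). \tag{14}$$

Given lifetimes that satisfy (14), the gates of the next layer join $A_{l+1}$ independently, each with probability $1-e^{-W_l}\ge p+p^2$. Comparing with a $\mathrm{Bin}(w,p+p^2)$ variable and using Chebyshev's inequality again, we get $|A_{l+1}|\ge pw$ except with probability at most $2/(p^3w)$. This bound also holds for $A_1$, since $1-e^{-a\Delta}\ge p+p^2$.

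A union bound shows that (14) holds for $l=L$ with probability at least $1-5L/(p^3w)\ge1/2$. In that case, $s'$ is occupied by time $(L+1)\Delta$ with conditional probability at least $p$. The entrance stays occupied, so we can repeat the attempt on successive intervals. This gives

$$\mathbb E[\sigma]\le\frac{2(L+1)\Delta}{p}=O\Big(\frac{\ln n}{\varepsilon^3b}\Big).$$

Third, let $\mu>0$ be arbitrary, and use only the bypass, whose exchange rate is $\gamma=\mu/(8T\nu)$. Position $y$ is occupied after mean time $4$. Place a token there. Its mean times to occupy $s'$ from $y$ and from $y'$ satisfy

$$e_y=1/\gamma+e_{y'},\qquad (\gamma+1/4)e_{y'}=1+\gamma e_y.$$

Hence, $e_{y'}=8$ and $\mathbb E[\sigma]\le12+1/\gamma$.

Apart from its entrance, the valve has $Lw(R+1)+3$ positions. We collect these estimates.

**Lemma 1.** *There is an absolute constant $C_0$ such that, with $H=C_0\varepsilon^{-6}\ln^2n$, the valve with parameters (13) has at most $H(1+bT)$ positions apart from its entrance, and:*

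1. *$\mathbb P(\sigma\le T)\le1/4$ if $\mu=\nu$, and also if $\mu=0$ and $bT\le1/4$;*
2. *$\mathbb E[\sigma]\le H/b$ if $\mu\le(1-\varepsilon)\nu$;*
3. *$\mathbb E[\sigma]\le12+8T\nu/\mu$ if $\mu>0$.*

## VI. Networks with a Prescribed Age–Mobility Curve

In this section, we connect valves in series to obtain a converse to Theorem 1. We are given rates $0\le\mu_1<\dots<\mu_r$ and target ages $F_1,\dots,F_r\ge1$ with

$$\mu_k\le(1-\varepsilon)\mu_{k+1},\qquad \mu_kF_k\le\mu_{k+1}F_{k+1}. \tag{15}$$

We treat two cases together. For all $j\le k$, we assume

$$\text{(U)}\quad F_k\le\sqrt{nF_j},\qquad\text{or}\qquad\text{(A)}\quad F_k\le nF_j.$$

Fix $P$ with $48rH(1+\log_2n)\le P\le n$. Let $G_k=\min_{j\le k}F_j$ and $\rho_k=F_k/G_k$. Then, $1\le\rho_k\le n$ in both cases, and $\rho_kF_k\le n$ in case (U).

Valve $k$ has the parameters

$$b_k=\frac1{4G_k},\qquad T_k=\frac{4F_k}{P},\qquad \nu_k=\mu_k.$$

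If $\mu_1=0$, we instead choose $\nu_1>0$ so small that (15) holds with $\nu_1$ in place of $\mu_1$. Since $b_kT_k=\rho_k/P\le n$, Lemma 1 applies. The valves use at most $rH(1+n/P)\le n/4$ positions in total.

Arrange all $n$ positions in a binary heap, with an arrow $i\Rightarrow\lfloor i/2\rfloor$ of rate $1/4$ for each $i\ge2$. Choose the valve positions among the leaves. Order the valves by nondecreasing $\rho_k$. The root is the entrance of the first valve, and each exit is the entrance of the next. We call the last exit the *collector* $c$, and add an arrow of rate $1/4$ from $c$ to each inner position of the heap. There are no exchanges outside the valves.

The arrows into any position have total rate at most $3/4$, so the budget holds. In case (U), the source is uniform. In case (A), we set $\lambda_{0c}=1$.

We first bound the age from above at $\mu=\mu_k$, using (4). Every leaf has an arrow of rate $1/4$ to an inner position, and the inner positions are immobile. Following a token from any starting position, we therefore reach the root in mean time at most $4\log_2n$.

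If $\nu_j>\mu_k$, then $j\ge k$ and $\mu_k\le(1-\varepsilon)\nu_j$. By part 2 of Lemma 1, valve $j$ is crossed in mean time at most $4HG_j\le4HF_k$. If $\nu_j\le\mu_k$, then $\nu_jF_j\le\mu_kF_k$, and part 3 bounds the mean crossing time by $12+8F_k$.

It remains to bound $v_c$. In case (A), $v_c=1$. In case (U), consider an interval of length $5$. For each inner position, with probability at least $1/(4n)$, its arrow from $c$ rings in the first four time units and its source clock rings in the last. These events are independent, and there are at least $n/5$ inner positions. Each interval thus produces a source hit with probability at least $1-e^{-1/20}$, so

$$v_c=O(1). \tag{16}$$

Summing these times, and taking $C_0$ large enough, gives $v_i(\mu_k)\le PF_k$ for every $i$.

We now bound the age from below. Start from any position $i$ outside the valves. Let $V$ consist of $i$, the valves placed before valve $k$, valve $k$ without its exit, and all heap ancestors of these positions. The only arrows leaving $V$ lead to the exit of valve $k$, and no exchange leaves $V$. Hence, $S_t\subseteq V$ until that exit is occupied.

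Arrows enter valve $k$ only from its entrance. Its occupied positions are therefore contained in those of the isolated valve whose entrance is occupied from time $0$. By part 1 of Lemma 1, its exit is occupied by time $T_k$ with probability at most $1/4$. This includes the case $\mu_k=0$, since $b_1T_1=1/P\le1/4$.

In case (A), $\lambda_0(V)=0$ because $c\notin V$. In case (U), the ordering of the valves gives

$$|V|\le(1+\log_2n)(1+2rH\rho_k)\le\frac{P\rho_k}{16},\qquad \lambda_0(V)T_k\le\frac{\rho_kF_k}{4n}\le\frac14.$$

In both cases, $\mathbb P_i(\tau>T_k)\ge1/2$. This holds for at least half of the positions, so $\bar v(\mu_k)\ge T_k/4=F_k/P$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $P=Cr\varepsilon^{-6}\ln^3n\le n$. Let $0\le\mu_1<\dots<\mu_r$ and $F_1,\dots,F_r\ge1$ satisfy (15). Under (U), there is a network on $n$ positions with a uniform source such that*

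$$F_k/P\le\bar v(\mu_k)\le PF_k\qquad\text{for all }k.$$

*Under (A), there is such a network whose source updates a single position.*

We next pass from finitely many rates to a whole curve. Let $\beta:\mathbb R\to[0,\infty)$ satisfy (1), or its variant with right side $1+\beta(\alpha)$. Then, $\psi(\alpha)=\alpha+\beta(\alpha)$ is nondecreasing. Enumerate a countable dense set $\mathcal Q\subset\mathbb R$ that contains every discontinuity of $\psi$.

Let $\mathcal Q_n$ consist of the first $r(n)$ elements. We let $r(n)\to\infty$ so slowly that $r(n)\le\ln n$ and the rates $n^\alpha$, $\alpha\in\mathcal Q_n$, differ pairwise by factors of at least $\ln^2n$. For large $n$, apply Theorem 2 to these rates with targets $n^{\beta(\alpha)}$ and $\varepsilon=1/2$. Call the resulting average age $\bar v_n$.

The functions $\psi_n(\alpha)=\log_n\big(n^\alpha\bar v_n(n^\alpha)\big)$ converge to $\psi$ on $\mathcal Q$. They are nondecreasing by Theorem 1, so they also converge at every continuity point of $\psi$, and hence everywhere. Conversely, taking logarithms in Theorem 1 shows that the conditions on $\beta$ are necessary.

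**Theorem 3.** *Let $\beta:\mathbb R\to[0,\infty)$. There is a sequence of networks with a uniform source such that*

$$\bar v_n(n^\alpha)=n^{\beta(\alpha)+o(1)}\qquad\text{for every fixed }\alpha\in\mathbb R \tag{17}$$

*if and only if (1) holds. If arbitrary source rates are allowed, the same statement holds with $1+\beta(\alpha)$ on the right side of (1).*

## VII. A Network with the Largest Possible Loss

In this section, we show that (11) is tight up to a constant factor, even when all permitted exchanges have the same rate. Let $n$ be large and $\ln n\le D\le n/\ln^2n$. Put

$$K=\sqrt{n/D}\ge\ln n,\qquad f=\lceil\sqrt K\rceil,\qquad T=\sqrt{nD}/24.$$

We use one valve without a bypass. In place of (13), we take

$$L=2,\quad w=1,\quad a=\frac1{4D},\quad b=2fa,\quad R=f^3,\quad \nu=\frac bR.$$

With these choices, $m_{ij}\in\{0,1\}$.

Each of the two reservoirs forms the leaves of a complete $f$-ary tree of depth $3$, with arrows of rate $1/(2f)$ from children to parents. These trees have at most $8f^3=O(n^{3/4})$ positions in total.

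The two tree roots and all positions outside the trees form a binary heap as in Section VI. The two tree roots, the two gates and the exit are leaves of the heap. The heap root is the entrance, and the exit is the collector, with its arrows to the inner heap positions. The source is uniform, and the budget holds as before.

At $\mu=0$, the valve is crossed in mean time $3/a=12D$. The heap still has at least $n/5$ inner positions, so (4) and (16) show that every heap position has age $O(D)$. A position in one of the two trees needs an additional mean time of at most $6f$. This adds at most $48f^4/n=O(1)$ to the average. Hence, $\bar v(0)=O(D)$.

At $\mu=\nu$, we have $aT=K/96$ and $bT/R\le1/2$, so (12) gives $U_l\le f^{-l}$. The exit is therefore occupied by time $T$ with probability at most $aT/f^2\le1/96$.

A reservoir position can become occupied only by exchanging with an occupied gate. In the isolated valve, the expected number of reservoir positions occupied at some time in $[0,T]$ is thus at most $bT(U_1+U_2)\le K/24$.

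Start from a heap position $i$ other than a gate or the exit. Let $V$ consist of $i$, the two gates, these reservoir positions, and all their ancestors in the trees and in the heap. Each reservoir position contributes at most three positions outside the heap, and the heap part lies on five paths to the root. Therefore,

$$\mathbb E|V|\le3K/24+5(1+\log_2n)\le11K.$$

On $[0,T]$, the process stays in $V$ until the exit is occupied. The set $V$ is independent of the source clocks, so

$$\mathbb P_i(\tau\le T)\le\frac1{96}+\frac{11KT}{n}=\frac1{96}+\frac{11}{24}<\frac12.$$

This applies to at least half of the positions, so $\bar v(\nu)\ge T/4$. Inequality (11) now supplies both the matching lower bound on $\bar v(0)$ and the matching upper bound on $\bar v(\nu)$.

**Theorem 4.** *For all large $n$ and all $\ln n\le D\le n/\ln^2n$, there are a network with a uniform source and $m_{ij}\in\{0,1\}$, and a rate $\nu>0$, such that*

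$$\bar v(0)=\Theta(D),\qquad \bar v(\nu)=\Theta(\sqrt{nD}).$$

## VIII. Networks with Two-Way Links

In this section, we show that profiles with $\beta\le1/4$ do not require one-way links. Let $n$ be large and $r\le\ln n$. Suppose that $1\le F_k\le n^{1/4}$, that $0<\mu_k\le\mu_{k+1}/\ln^2n$, and that $\mu_kF_k$ is nondecreasing. The source is uniform.

Valve $k$ now has

$$w=1,\quad L=\lceil\ln n\rceil,\quad b=1,\quad T_k=F_k/8,\quad R=\lceil2T_k\rceil,\quad \nu_k=\mu_k.$$

Each of its arrows, including those of the bypass, is replaced by a two-way link of rate $1/8$.

Divide the positions as evenly as possible into $\lceil n^{1/4}\rceil$ clusters. Each cluster contains a copy of the $r$ valves in series, using $O(n^{1/4}\ln^2n)$ positions. Its remaining positions form an immobile binary heap whose root is the first entrance. The last exits of all clusters are joined in one more binary heap. All heap links are two-way with rate $1/8$.

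Finally, each mobile position has a two-way *slow link* of rate $\eta=n^{-1/2}\ln^{-3}n$ to the root of its cluster. Every position sends at total rate at most $5/8+o(1)$.

For the lower bound at $\mu_k$, start in the heap of a cluster. With probability $1-o(1)$, no slow link of that cluster rings by time $T_k$. On this event, the process can leave the cluster only after occupying the exit of valve $k$.

Compare with the isolated valve whose entrance is occupied from time $0$ and whose arrows out of the exit are deleted. The derivation of (12) gives

$$U_l\le\tfrac18(U_{l-1}+U_{l+1})+\tfrac12U_l,\qquad U_0=1,\quad U_{L+1}=0.$$

Downward induction yields $U_l\le U_{l-1}/3$. Including the bypass, the exit is occupied by time $T_k$ with probability at most $1/8+T_k3^{-L}=1/8+o(1)$. The source updates the cluster by time $T_k$ with probability at most $1/8+o(1)$. Hence, $\mathbb P_i(\tau>T_k)\ge1/2$ for at least half of the positions, and $\bar v(\mu_k)\ge F_k/32$.

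For the upper bound, first consider a valve $j>k$. Its gates exchange at rate at most $1/\ln^2n$. Attempt to cross it one gate at a time, restarting if the current gate exchanges before the next arrow rings. An attempt has mean duration at most $8(L+1)$, and succeeds with probability at least $(1+8/\ln^2n)^{-L}\ge1/2$. The mean crossing time is therefore $O(\ln n)$.

For a valve $j\le k$, the bypass calculation of Section V gives a mean crossing time of at most $24+8T_j\mu_j/\mu_k\le24+F_k$. Both crossing bounds hold in either direction. By (4), there is a bound $B=O(F_k\ln^2n)$ such that $\mathbb E_i[\sigma_{i'}]\le B$ for all immobile $i,i'$.

Start from an immobile position $i$. At time $4B$, the expected fraction of immobile positions that are unoccupied is at most $1/4$. With probability at least $1/2$, at least half of them are occupied. The source then hits one in the next unit of time with probability bounded away from zero. Since $i$ stays occupied, repetition gives $v_i=O(B)$.

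From a mobile position, a token uses a slow link after mean time $1/\eta$. There are $O(n^{1/2}\ln^2n)$ mobile positions, so this adds $O(\ln^5n)$ to the average. Hence, $\bar v(\mu_k)=O(F_k\ln^5n)$. The limiting argument that led to Theorem 3 now applies without change.

**Theorem 5.** *Let $\beta:\mathbb R\to[0,1/4]$. There is a sequence of networks with a uniform source and $\lambda_{ij}=\lambda_{ji}$ that satisfies (17) if and only if $\alpha+\beta(\alpha)$ is nondecreasing.*

## IX. Discussion

**Remark 1.** The steady decrease of the average age in the small examples of [5] does not hold in general. The periodic function with $\beta(\alpha)=\frac12-\alpha$ on $[0,\frac12)$ satisfies (1). Hence, for one sequence of networks with a uniform source, the exponent falls toward $0$ and jumps back to $1/2$ infinitely often as $\alpha$ increases.

**Remark 2.** The upward jumps can be very sharp. Apply Theorem 2 with $\varepsilon=1/\ln n$, rates $(1-\varepsilon,1)$ and targets $(1,\sqrt n)$. Then,

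$$\bar v(1-1/\ln n)=O(\ln^9n),\qquad \bar v(1)=\Omega(\sqrt n/\ln^9n).$$

By rescaling time, the same loss occurs when mobility is held fixed and all source and gossip rates are multiplied by $1-1/\ln n$. In a static network, this change multiplies the age by only $1+o(1)$.

**Remark 3.** For disjoint gossiping pairs with all-pairs exchanges at rate $\lambda/f(n)$, where $f(n)=O(n)$, [5] states the bound $O(\min(f(n),\sqrt n))$. That network meets the sending budget, so its age is at least $\ln n-1$. The stated bound therefore cannot hold when $f(n)=o(\log n)$, and constant scaling is impossible. This does not affect the general recursion (3).

**Remark 4.** Our networks are designed to be extremal, and their exchange patterns are far from uniform. We do not claim that the same curves occur under equal all-pairs exchanges, or on undirected graphs whose nodes divide their rate equally among their neighbors. For symmetric gossip rates, Theorem 5 leaves open which profiles with values above $1/4$ can occur.
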